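# CLOSING A CONVEX PROGRAM ONE CONSTRAINT AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blair, Borwein and Jeroslow proved that a convex program in $R^n$ has the same value as its closure if one feasible point is relatively interior to the domains of all the non-closed functions. We replace this hypothesis by a weaker one, checked constraint by constraint. In $R^n$, for any number of constraints, it is necessary and sufficient for the two values to agree under every linear perturbation of the objective.

It remains sufficient in any Banach space, without interior points, if the non-closed functions are countable in number and their epigraphs are closed under convex series. In particular, the Attouch–Brezis closure rule extends to countably many such sets, with no uniformity in the index. Examples show that neither restriction can be omitted.

**Key Words:** (1) Convex programming; (2) Constraint qualification; (3) Convex series.

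---

Let $X$ be a real Banach space. The functions $f:X\to R\cup\{+\infty\}$ in our programs are convex, have nonempty domain $\operatorname{dom}f=\{f<+\infty\}$, and have a continuous affine minorant (which is automatic in $R^n$). The supremum of these minorants is the closure

$$\operatorname{cl}f(x)=\lim_{\delta\downarrow0}\ \inf\{f(x+y):\|y\|<\delta\}.\tag{1}$$

For an index set $H$ with $0\notin H$, we compare the values $v(P)$ and $v(P')$ of

$$\inf f_0(x)\quad\text{subject to }f_h(x)\le0\text{ for }h\in H,\tag{P}$$

$$\inf \operatorname{cl}f_0(x)\quad\text{subject to }\operatorname{cl}f_h(x)\le0\text{ for }h\in H.\tag{P$'$}$$

A constraint $x\in K$ is entered through the indicator function of $K$, which is $0$ on $K$ and $+\infty$ elsewhere. Put $I=\{0\}\cup H$ and $H'=\{h\in I:f_h\ne\operatorname{cl}f_h\}$. Let $F$ and $F'$ be the two feasible sets, where finiteness of the objective counts as the constraint with index $0$. Clearly $F\subseteq F'$ and $v(P')\le v(P)$. Our standing assumption is $F'\ne\emptyset$.

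In $R^n$, the equality $v(P)=v(P')$ yields the limiting Lagrangean of Duffin [6] and Jeroslow [10]. Blair, Borwein and Jeroslow [2] proved the equality in $R^n$ under the condition

$$F\cap\bigcap_{h\in H'}\operatorname{relint}(\operatorname{dom}f_h)\ne\emptyset.\tag{2}$$

Later work has often treated the companion formula $\operatorname{cl}(\sup f_h)=\sup\operatorname{cl}f_h$. For non-closed functions, the sufficient conditions of Hantoute, López and Zălinescu [8] (see also [4, Proposition 5.2.4]) require continuity at a point, or an analogue of (2) in $R^n$. Caro, Correa and Hantoute [3] take density of the feasible set in that of the closed system as a hypothesis, and verify it for convex data by closedness or continuity. Fang, Li and Ng [7] characterize duality for non-closed data through conjugates attached to the whole system. A different relaxation, in the bidual, is studied in [5] under Slater and continuity conditions.

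Two kinds of result dispense with interior points. For finitely many functions there is the condition of Attouch and Brezis [1], extended to CS-closed data in [14, Sections 2.7–2.8]. For infinite families of cones, Wei and He [13] use the normal property, an estimate uniform over the family.

Our aim is a single qualification which includes (2) and the Attouch–Brezis condition, needs no such uniformity, and has a converse. We need three definitions.

A set $C$ is *σ-convex* if it contains $\sum\lambda_jc_j$ whenever $c_j\in C$, $\lambda_j\ge0$, $\sum\lambda_j=1$ and $\sum\lambda_j\|c_j\|<\infty$. A function is σ-convex if its epigraph is. Jameson's CS-closed sets [9] are σ-convex. They include closed convex sets, open convex sets, finite-dimensional convex sets, and intersections of these. Thus **σ-convexity is no restriction in $R^n$.**

A *direction space* is a linear subspace $Y\subseteq X$ with a complete norm $\|\cdot\|_Y$ for which the inclusion in $X$ is continuous. The closure of $f$ along $Y$ is

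$$\operatorname{cl}_Yf(x)=\lim_{\delta\downarrow0}\ \inf\{f(x+y):y\in Y,\ \|y\|_Y<\delta\}.\tag{3}$$

It lies between $\operatorname{cl}f$ and $f$.

Let $G_h\supseteq F'$ be the set defined by all the constraints of (P′) except the one with index $h$. Call $h$ *slack* if $h=0$, or $f_h$ is an indicator function, or $f_h(z)<0$ for some $z\in G_h$.

Write $b_0=\operatorname{cl}f_0$, and $b_h=0$ for $h\in H$. The qualification is the following.

**(Q)** There are a set $S\subseteq H'$ of slack indices, possibly empty, and direction spaces $Y_h$ $(h\in H')$ with this property. Put $Z_h=G_h$ for $h\in S$ and $Z_h=F'$ for $h\in H'\setminus S$. Then for every $h\in H'$,

$$\operatorname{cl}_{Y_h}f_h\le b_h\quad\text{on }F'\text{ and on each }Z_k,\ k\in H'\setminus\{h\},\tag{4}$$

$$Y_h\subseteq\operatorname{cone}\big(\operatorname{dom}(\operatorname{cl}_{Y_h}f_h)-Z_h\big).\tag{5}$$

Here $\operatorname{cone}A=\{sa:s\ge0,\ a\in A\}$. Condition (4) says that the directions in $Y_h$ suffice to close $f_h$ where this matters. Condition (5) asks for room to move in those directions only.

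**THEOREM 1:** Let the functions $f_h$ be σ-convex, and suppose that $H'$ is countable or that $F'$ is finite-dimensional. If (Q) holds, every $x\in F'$ is the limit of points $x_j\in F$ with $f_0(x_j)\to\operatorname{cl}f_0(x)$. In particular, (P) is consistent and $v(P)=v(P')$.

**PROOF:** We may assume $H'\ne\emptyset$. We shall correct a point of $F'$ for one constraint after another. A correction may spoil the other constraints, so each is revisited infinitely often.

*Step 1: Homogenization.* On $X\times R$ put $\varphi_0(x,r)=f_0(x)-r$ and $\varphi_h(x,r)=f_h(x)$ for $h\in H$. Define $\varphi'_h$ likewise from $\operatorname{cl}f_h$. Let

$$E=\{\varphi_k\le0\text{ for all }k\in I\},\qquad E'=\{\varphi'_k\le0\text{ for all }k\in I\}.$$

It suffices to show that $E$ is dense in $E'$. Indeed, we can then approximate $(x,\operatorname{cl}f_0(x))$ from $E$ and use (1).

Let $E_h=\{\varphi'_k\le0\text{ for all }k\ne h\}$ for $h\in S$, and $E_h=E'$ for $h\in H'\setminus S$. Each $E_h$ is closed and convex, contains $E'$, and projects onto $Z_h$.

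Give $W=R\times X\times R$ the sum norm, and write $[x,r]=(1,x,r)$. Put

$$\Gamma=\{s[x,r]:s\ge0,\ (x,r)\in E'\},$$

and define $\Gamma_h$ likewise from $E_h$. These cones contain the sums of their absolutely convergent series.

Call a function $p$ from a Banach space to $[0,\infty]$ a *gauge* if $p(0)=0$, $p(tv)=tp(v)$ for $t>0$, and

$$p\Big(\sum v_j\Big)\le\sum p(v_j)\quad\text{whenever }\sum\|v_j\|<\infty.$$

For $h\in I$ and $s>0$ set

$$\psi_h(s[x,r])=s\max\{\varphi_h(x,r),0\},$$

with $\psi_h(0)=0$ and $\psi_h=+\infty$ elsewhere.

Each $\psi_h$ is a gauge. To check the series inequality, we may assume that its right side is finite and that $v_j=s_j[x_j,r_j]$ with $s_j>0$ and $\sum s_j=1$. Put $t_j=\max\{\varphi_h(x_j,r_j),0\}$. Now apply σ-convexity to the epigraph points $(x_j,t_j)$ if $h\in H$, or $(x_j,r_j+t_j)$ if $h=0$.

For $h\in H'$ define the cost of correcting $v\in W$ by

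$$\rho_h(v)=\inf\{\|u\|+\psi_h(v+u):u\in\Gamma_h\}.$$

Then $\rho_h\le\psi_h$, and $\rho_h$ is a gauge as well. For if $\sum\|v_j\|$ and $\sum\rho_h(v_j)$ are finite, choose $u_j$ within $\varepsilon2^{-j}$ of the infimum for $v_j$. Then $\sum\|u_j\|<\infty$, and $\sum u_j\in\Gamma_h$ gives $\rho_h(\sum v_j)\le\sum\rho_h(v_j)+\varepsilon$.

*Step 2: For each $h\in H'$ there is a constant $M_h$ such that*

$$\rho_h(0,y,0)\le M_h\|y\|_{Y_h}\qquad(y\in Y_h).\tag{6}$$

This is the classical open mapping argument (compare [9], [11]). The function $p(y)=\rho_h(0,y,0)$ is a gauge on $Y_h$.

Let $0\neq y\in Y_h$. By (5), $y=s(d-z)$ with $s>0$, $\operatorname{cl}_{Y_h}f_h(d)<\infty$, and $(z,r)\in E_h$ for some $r$. Choose $y_j\to0$ in $Y_h$ with $f_h(d+y_j)$ bounded above. Since

$$(0,y+sy_j,0)+s[z,r]=s[d+y_j,r],$$

the numbers $p(y+sy_j)$ are bounded. Hence the closure in $Y_h$ of the convex set $\{p\le1\}$ is absorbing. By Baire's theorem it contains a closed ball about $0$, of some radius $\delta>0$.

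Given $y$ in this ball, choose $a_0$ with $p(a_0)\le1$ and $\|y-a_0\|_{Y_h}\le\delta/2$. Repeat with $2(y-a_0)$, and so on. This gives $y=\sum_{j\ge0}2^{-j}a_j$ with $(a_j)$ bounded and $p(a_j)\le1$. So $p(y)\le2$, and (6) follows.

*Step 3: For each $h\in H'$,*

$$\rho_h=0\quad\text{on }\Gamma\text{ and on each }\Gamma_k,\ k\in H'\setminus\{h\}.\tag{7}$$

Let $(x,r)$ belong to $E'$ or to such an $E_k$. If $h=0$, this entails $\operatorname{cl}f_0(x)\le r$. In every case (4) provides $y_j\to0$ in $Y_h$ with $\psi_h([x+y_j,r])\to0$. By (6),

$$\rho_h([x,r])\le\psi_h([x+y_j,r])+M_h\|y_j\|_{Y_h}\to0.$$

*Step 4: If $h\in S$ and $\rho_h(v)=0$, there are arbitrarily small $u\in\Gamma_h$ with $\psi_h(v+u)=0$.*

If $h\in H$ and $f_h$ is an indicator, this holds because $\psi_h$ takes only the values $0$ and $\infty$.

Otherwise there is $(z,r)\in E_h$ with $\varphi_h(z,r)=-c<0$. For $h\in H$ this follows from the definition of slackness. For $h=0$, take $0\neq w\in\Gamma$. By (7), $\psi_0(w+u)<\infty$ for some $u\in\Gamma_0$. Since $0\ne w+u\in\Gamma_0$, some $z\in G_0$ has $f_0(z)<\infty$, and we take $r=f_0(z)+1$.

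Given $\delta>0$, choose $u'\in\Gamma_h$ with $\|u'\|+\psi_h(v+u')<\delta$, and put $u=u'+(\delta/c)[z,r]\in\Gamma_h$. Convexity of $\varphi_h$ gives $\psi_h(v+u)=0$, and $\|u\|\le\delta(1+\|[z,r]\|/c)$.

*Step 5: The case of countable $H'$.* Give each $h\in S$ one task, named $h$. Give each $h\in H'\setminus S$ the tasks $(h,1),(h,2),\dots$. Choose a sequence $\tau_1,\tau_2,\dots$ in which every task occurs infinitely often.

Fix $(x,r)\in E'$ and $0<\varepsilon<1$, and let $u_0=w=[x,r]$. At stage $n\ge1$, let $h$ be the index to which $\tau_n$ belongs. We shall choose $u_n\in\Gamma_h$. Let $m$ be the last earlier stage with $\tau_m=\tau_n$, or $m=-1$ if there is none. Put

$$v_n=u_{m+1}+\dots+u_{n-1},$$

an empty sum being $0$.

Each summand is $w$, or lies in some $\Gamma_k$ with $k\ne h$, or was chosen for a different task of the same index $h$. The last case occurs only if $h\notin S$, and then the summand lies in $\Gamma_h=\Gamma$. So $\rho_h(v_n)=0$ by (7). By Step 4, or by the definition of $\rho_h$, we can choose $u_n\in\Gamma_h$ with $\|u_n\|\le\varepsilon2^{-n}$ and

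$$\psi_h(v_n+u_n)\le\begin{cases}0&\text{if }\tau_n=h\in S,\\ 2^{-n}/i&\text{if }\tau_n=(h,i).\end{cases}$$

Let $w^*=\sum_{n\ge0}u_n$. For any fixed task $\tau$, the blocks $v_n+u_n$ with $\tau_n=\tau$ partition this absolutely convergent series. If $\tau$ belongs to $h$, it follows that

$$\psi_h(w^*)\le\sum_{n:\ \tau_n=\tau}\psi_h(v_n+u_n).$$

For $h\in S$ the right side is $0$. For $h\in H'\setminus S$ we get $\psi_h(w^*)\le1/i$ for every $i$. For $h\notin H'$ we have $\varphi_h=\varphi_h'$, so the gauge $\psi_h$ vanishes at every $u_n$. Thus $\psi_h(w^*)=0$ for all $h\in I$.

The first coordinate of $w^*$ is at least $1$, so $w^*=s[x^*,r^*]$ with $(x^*,r^*)\in E$. Since $\|w^*-w\|\le\varepsilon$, we have $(x^*,r^*)\to(x,r)$ as $\varepsilon\to0$.

*Step 6: The case of finite-dimensional $F'$.* Fix $h\in H'$ and replace every function except $f_h$ by its closure. The new program has the same $E'$ and $G_h$, and satisfies (Q). By Step 5, the convex set $E'\cap\{\varphi_h\le0\}$ is dense in $E'$. As $E'$ is finite-dimensional, that set contains $\operatorname{relint}E'$ [12, Theorem 6.3]. This holds for every $h\in H'$, so $\operatorname{relint}E'\subseteq E$, and $E$ is dense in $E'$.

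Q.E.D.

**REMARK:** Suppose that $x_0\in F$, and that some of the $f_h$ are continuous at $x_0$ relative to the closed affine hulls of their domains. These functions may be replaced by their closures before Theorem 1 is applied. They need not be σ-convex or countable in number.

This is the segment argument of [2]. If $x$ is feasible for the modified program, so is $(1-t)x+tx_0$ for $0<t\le1$. That point is interior to each of these domains relative to its closed affine hull, and there $f_h=\operatorname{cl}f_h$. Let $t\to0$ and use convexity of the objective.

For the converse, let $(P_\ell)$ and $(P'_\ell)$ be obtained by adding a linear functional $\ell$ to the objectives of (P) and (P′). Call $\ell$ *admissible* if it is bounded on each of the closed bounded convex sets

$$F'_m=\{x\in F':\|x\|\le m,\ \operatorname{cl}f_0(x)\le m\}.$$

**THEOREM 2:** Let the functions $f_h$ be σ-convex, and suppose that $H'$ is countable or that $F'$ is finite-dimensional.

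(a) (Q) holds with $S=\emptyset$ if and only if $v(P_\ell)=v(P'_\ell)$ for every admissible $\ell$.

(b) If $\operatorname{cone}(F'-F')$ is closed, then (Q) holds if and only if $v(P_\ell)=v(P'_\ell)$ for every continuous $\ell$.

In particular, the equivalence in (b) holds for every convex program in $R^n$ with $F'\neq\emptyset$.

**PROOF:** (a) Assume (Q) with $S=\emptyset$, and let $\ell$ be admissible. If $F'$ is finite-dimensional, then $\ell$ is continuous on $F'$ and Theorem 1 applies.

Otherwise we may assume $H'\neq\emptyset$ and run Step 5 from $w=[x,\operatorname{cl}f_0(x)]$, where $x\in F'$. All the $u_n$ lie in $\Gamma$, so $u=w^*-w\in\Gamma$. Put $m=\|w\|+1$ and write $w+u/\varepsilon=s'[z,r']$. Then $1\le s'\le m$ and $z\in F'_m$. From $w^*=(1-\varepsilon)w+\varepsilon s'[z,r']$ we get

$$x^*=(1-t)x+tz\quad\text{with }0\le t\le\varepsilon m.$$

Hence $\ell(x^*)\to\ell(x)$ as $\varepsilon\to0$, while $f_0(x^*)\le r^*\to\operatorname{cl}f_0(x)$. This gives $v(P_\ell)=v(P'_\ell)$.

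Conversely, assume these equalities. Fix $x_0\in F'$ and $m>\max\{\|x_0\|,\operatorname{cl}f_0(x_0)\}$. Let $B=F'_m-F'_m$, and norm $Y=\operatorname{cone}B$ by the Minkowski functional of $B$. The set $B$ is bounded and symmetric, and contains the sum of every convex series of its elements. So if $y_j\in2^{-j}B$, then $\sum_{j>N}y_j\in2^{-N}B$. It follows that $Y$ is complete, and is a direction space.

By convexity, for every $m'$ there is $t>0$ with $x_0+t(F'_{m'}-x_0)\subseteq F'_m$. Hence $F'_{m'}-x_0$ is a bounded subset of $Y$. Consequently $Y=\operatorname{cone}(F'-F')$, and every linear extension to $X$ of a member of $Y^*$ is admissible.

For $y\in Y$ let $q(y)=f_0(x_0+y)$ if $x_0+y\in F$, and $q(y)=+\infty$ otherwise. Define $q'$ likewise from $\operatorname{cl}f_0$ and $F'$. Both are convex, $q\ge q'$, and $q'$ is proper and lower semicontinuous on $Y$. Our assumption says that $q$ and $q'$ have the same conjugate on $Y^*$. By the Fenchel–Moreau theorem, $q'$ is the lower semicontinuous hull of $q$ on $Y$.

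So for each $x\in F'$ there are $x_j\in F$ with $\|x_j-x\|_Y\to0$ and $f_0(x_j)\to\operatorname{cl}f_0(x)$. This gives (4) with $S=\emptyset$ and every $Y_h=Y$. It also gives $F'\subseteq\operatorname{dom}(\operatorname{cl}_Yf_h)$, and (5) follows.

(b) Sufficiency follows from Theorem 1. For necessity, the space $Y$ just constructed is now closed in $X$, so its two norms are equivalent by the open mapping theorem. Every member of $Y^*$ then has a continuous extension to $X$, and the preceding argument needs only continuous $\ell$.

Q.E.D.

One choice of the direction spaces makes (4) automatic.

**COROLLARY 1:** Let the $f_h$ be σ-convex, with $H'$ countable or $F'$ finite-dimensional. Suppose that, for each $h\in H'$,

$$\operatorname{cone}\big(\operatorname{dom}(\operatorname{cl}f_h)-Z_h\big)\ \text{ is a closed subspace of }X,\tag{8}$$

where either $Z_h=F'$, or $h$ is slack and $Z_h=G_h$. Then the conclusions of Theorem 1 hold.

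**PROOF:** Let $Y_h$ be the subspace in (8), with the norm of $X$, and let $x_0\in F'$. The closed flat $x_0+Y_h$ contains $\operatorname{dom}f_h$, so $\operatorname{cl}_{Y_h}f_h=\operatorname{cl}f_h$. Now (5) is immediate. Condition (4) holds because $F'$, and each $Z_k$ with $k\ne h$, satisfy the constraint of (P′) with index $h$.

Q.E.D.

Under (2), the cone in (8) with $Z_h=F'$ is the subspace parallel to the affine hull of $\operatorname{dom}f_h$. Thus Corollary 1 already contains the theorem of [2].

**COROLLARY 2:** Let $H$ be countable.

(a) Let $C_h$ $(h\in H)$ be σ-convex sets whose closures have a common point. Suppose that $\operatorname{cone}(\operatorname{cl}C_h-\bigcap_{k\ne h}\operatorname{cl}C_k)$ is a closed subspace whenever $C_h$ is not closed. Then $\operatorname{cl}\bigcap C_h=\bigcap\operatorname{cl}C_h$.

(b) Let $f_h$ $(h\in H)$ be σ-convex functions whose supremum is finite somewhere. Suppose that $\operatorname{cone}(\operatorname{dom}\operatorname{cl}f_h-\operatorname{dom}\sup_{k\ne h}\operatorname{cl}f_k)$ is a closed subspace whenever $f_h$ is not closed. Then $\operatorname{cl}(\sup f_h)=\sup\operatorname{cl}f_h$.

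**PROOF:** Apply Corollary 1 with objective $0$ and $Z_h=G_h$. In (a) use the indicators of the $C_h$. In (b) use the constraints $f_h(x)-t\le0$ on $X\times R$. These are slack, since they all hold strictly at any $(x,t)$ with $t>\sup f_h(x)$. The sets $F$ and $F'$ are then the epigraphs of the two suprema.

Q.E.D.

For two sets, (a) is the closure rule of Attouch–Brezis type. We end with two programs to which the results apply, and three which show that hypotheses are needed. Examples 1 and 3 are modelled on the example in [2].

*Example 1: (Q) is strictly weaker than (2) in $R^3$.* Minimize $x_1$ subject to $x_3\le0$ and $f(x)\le0$. Here $f$ has domain $D=\{0\le x_1\le1,\ x_2\ge0,\ x_3\ge0\}$, on which

$$f(x)=\begin{cases}-\sqrt{x_3}&\text{if }x_2>0,\\ 1-x_1-\sqrt{x_3}&\text{if }x_2=0.\end{cases}$$

The set $F'=D\cap\{x_3=0\}$ misses $\operatorname{relint}D$, so (2) fails. If $Y$ is the $x_2$-axis, then $\operatorname{cl}_Yf=-\sqrt{x_3}$ on $D$ and $Y\subseteq D-F'$. So (Q) holds with $S=\emptyset$.

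*Example 2: Infinitely many sets without interior.* Let $X=L^1[0,1]$, and let $T_1,T_2,\dots$ be invertible measure-preserving transformations of $[0,1]$. Let $C_k$ consist of those $x\in L^1_+$ for which $x\circ T_k$ agrees almost everywhere with a lower semicontinuous function into $[0,\infty]$. Sums of series of such functions are lower semicontinuous, so $C_k$ is σ-convex. Its closure is $L^1_+$.

Minimize a finite continuous convex function subject to $Ax=b$ and $x\in C_k$ for all $k$, where $A:X\to R^m$ is continuous and linear and $b\in\operatorname{int}A(L^1_+)$. Given $y\in X$, for small $t>0$ there is $u\ge0$ with $Au=b-tA|y|$. Then $z=u+t|y|\in F'$ and $z+ty\ge0$. Hence $\operatorname{cone}(L^1_+-F')=X$. By Corollary 1 the program is consistent, and it has the same value as the program constrained only by $Ax=b$ and $x\ge0$.

*Example 3: Countability is needed, even in separable Hilbert space.* Identify each finite nonnegative Borel measure $\mu$ on $[0,1]$ with $(2^{-j}\int t^j\,d\mu)_{j\ge0}\in\ell^2$. The coordinate $j=0$ is the mass, so by weak* compactness these points form a closed convex cone $M$.

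Let $K=[0,1]\times M$, and let $H\subseteq(0,1]$ be any uncountable set. Minimize $s$ subject to $f_h(s,\mu)\le0$ for $h\in H$, where $f_h=+\infty$ off $K$, and on $K$

$$f_h(s,\mu)=\begin{cases}0&\text{if }\mu(\{h\})>0,\\ 1-s&\text{if }\mu(\{h\})=0.\end{cases}$$

An absolutely convergent series in $M$ converges in total variation, and its sum has an atom at $h$ exactly when some term does. So $f_h$ is σ-convex.

Let $Y_h$ be the line spanned by $(0,\delta_h)$, where $\delta_h$ is the unit mass at $h$. Then $\operatorname{cl}_{Y_h}f_h=\operatorname{cl}f_h$ is the indicator of $K=F'$, and $Y_h\subseteq K-K$. Thus (Q) holds with $S=\emptyset$, and $v(P')=0$. But a finite measure has only countably many atoms, so $v(P)=1$.

*Example 4: σ-convexity is needed.* Let $\lambda$ be a discontinuous linear functional on $\ell^2$. On $R\times\ell^2$ minimize $|s|$ subject to $\max\{0,\lambda(x)\}\le0$ and $\max\{0,1-s-\lambda(x)\}\le0$. Both constraint functions have closure identically $0$, so (8) holds. Yet $v(P)=1$ and $v(P')=0$.

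*Example 5: The subspace in (8) must be closed.* In $\ell^2$ let $e=(2^{-j})_{j\ge1}$, $D=\{x:|x_j|\le2^{-j}\text{ for all }j\}$, and $C=\{x\in D:2^jx_j\to0\}$. The set $C$ is σ-convex by dominated convergence, and its closure is $D$. Minimize $x_1$ subject to $x\in C$ and $x\in Re$. Then $F=\{0\}$ and $F'=[-e,e]$, and $\operatorname{cone}(D-F')$ is the non-closed subspace spanned by $D$. Here $v(P)=0$ and $v(P')=-1/2$.

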